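# MINIMAX RATES, UP TO LOGARITHMS, FOR LEARNING DISCOUNTED MDPS FROM A SIMULATOR UNDER EVERY LAW-INVARIANT COHERENT RISK MEASURE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study finite discounted Markov decision processes (MDPs) with known bounded costs whose transition kernel is available only through a simulator. The objective is a risk measure $\rho$ of the normalized total cost. Let the discount factor be $\gamma\ge 1/2$ and put $H=1/(1-\gamma)$. For every law-invariant coherent $\rho$ and every budget of $n\ge H$ queries per state-action pair, we show that the minimax excess risk is
$$\sup_{H/n\le p\le 1}\ \rho(\mathrm{Bernoulli}(p))\sqrt{\frac{H}{np}},$$
up to a factor polylogarithmic in the total budget. The constants do not depend on $\rho$, and no Lipschitz condition or parametric form is assumed. The upper bound comes from a procedure that controls the square roots of all upper tail probabilities of the cost at once. The same procedure handles any number of chance constraints or stochastic dominance constraints on that cost, with an explicit margin. The results concern the number of queries, not the running time.

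**Keywords:** Markov decision processes, coherent risk measures, sample complexity, generative model, chance constraints, occupation measures.

**AMS Subject Classification:** 90C40, 91G70, 62C20, 68Q32.

## 1. Introduction.

Take a finite MDP with costs $c(s,a)\in[0,1]$, discount factor $\gamma$ and effective horizon $H=1/(1-\gamma)$. A policy $\pi$ started in state $s$ incurs the normalized total cost $C_s^\pi=(1-\gamma)\sum_{t\ge0}\gamma^tc(s_t,a_t)$. Haskell and Jain [11] studied the problem
$$\inf_\pi\ \rho(C_s^\pi)\tag{1.1}$$
for a law-invariant risk measure $\rho$, together with its chance-constrained and dominance-constrained versions. They observed that all of these problems are posed over one convex set, the set of achievable laws of the cost. Occupation measures on an augmented state space describe this set.

That description needs the transition kernel, which in practice is estimated from data. Risk measures put their weight on rare events, and rare events are what data describe worst. How much data, then, does Problem (1.1) require? For the expectation, $n$ simulated transitions per state-action pair give an error of order $\sqrt{H/n}$, up to logarithms, and this is optimal [2, 14].

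We answer the question for every law-invariant coherent risk measure. Let $\varphi(p)$ be the risk of a unit loss that occurs with probability $p$, and put
$$\Psi(\alpha)=\alpha\sup_{\alpha^2\le p\le1}\frac{\varphi(p)}{\sqrt p},\qquad 0<\alpha\le1.\tag{1.2}$$
Theorem 6.1 shows that, for $\gamma\ge1/2$ and all $n\ge H$, the minimax excess risk is $\Psi(\sqrt{H/n})$ up to a polylogarithmic factor. The worst case is taken over MDPs with a given number of state-action pairs and over initial states. At $n=H$ the error is already of constant order, so the theorem covers every nontrivial sample size.

Thus the statistical difficulty of a risk measure is determined by its values on coin flips. In particular, the risk-neutral rate holds whenever $\varphi(p)=O(\sqrt p)$. This includes the mean-semideviation of order two, which is not Lipschitz in the 1-Wasserstein distance.

Approximating laws in the Wasserstein or Kolmogorov distance does not yield this rate, because these distances treat rare and common events alike. We prove a guarantee of the form
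$$\sqrt{\Pr\{C_s^{\hat\pi}>t+\eta\}}\le\sqrt{\Pr\{C_s^{\pi}>t\}}+\alpha\qquad\text{for all }t.$$
Theorem 5.4 constructs a set of laws that contains such an inflated version of every achievable law. Any chosen member of the set can then be met or improved by a policy. The construction takes $\tilde O(H\alpha^{-2}+H\min\{H,\eta^{-2}\})$ queries per pair, where $\tilde O$ hides logarithms.

There are two main obstacles. First, a general $\rho$ does not reduce to one utility function, and a net of the relevant utilities has logarithmic size about $1/\alpha$. We round utilities upward in floating point and solve one correction problem per digit. The direction of rounding keeps the variances of the corrections proportional to the second moment of the utility.

Second, risk-aware value functions depend on time, and fresh samples at every time step would cost about $H^2$ queries per pair. We replace time by a slow random clock. We also show that the union bound over utilities is paid once for all ticks of this clock, rather than once per tick.

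**Related Literature.** State space augmentation for static risk is developed in [4, 5, 11]. For the expectation, the sample complexity with a simulator was determined in [2, 20, 1, 14], the last of which covers all sample sizes. The law of the cost of a *fixed* policy is estimated in Wasserstein distance in [23, 19].

For control, episodic regret bounds under Lipschitz conditions on the risk functional appear in [3, 8]. Near-minimax regret for conditional value-at-risk (CVaR) is obtained in [21]. Recursive risk measures, as in [17], define a different objective.

Closest to our results are [7] and [15]. Chávez and Li [7] give finite horizon upper bounds for risks of the form $\min_z\mathbb E f_z(X)$ with a finite-dimensional parameter $z$, including risks generated by $\phi$-divergences. Lu and Yi [15] treat discounted chance-constrained MDPs with deterministic policies and possibly several cost functions. Their upper bound is proportional to the maximal number of successor states, and it matches their lower bound when that number is fixed. We allow randomized policies and one cost function, and we place no restriction on successors. We know of no earlier matching bounds for Problem (1.1) over the whole coherent class.

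Several of our tools are borrowed. Recentering at a reference value function is from [20], and we write it as cost shaping [18]. The leave-one-state-out argument is from [1]. Random clocks of our kind appear in [6]. Chaining is classical, and is used in [22] to learn policies uniformly over the convex hull of finitely many rewards. Mixing best responses by multiplicative weights follows [10, 16].

## 2. Preliminaries.

This section fixes the learning model and the notion of approximation.

**2.1. Discounted MDPs with a simulator.** The state space $\mathbb S$ and the nonempty action sets $A(s)$ are finite, and $\mathbb K=\{(s,a):a\in A(s)\}$. The cost is $c:\mathbb K\to[0,1]$, the kernel is $Q$, and $\gamma\in[1/2,1)$. Policies may depend on the whole history and may use private randomization.

A learner knows $\mathbb K$, $c$ and $\gamma$. A *query* at $(s,a)$ returns an independent sample from $Q(\cdot\mid s,a)$. Queries may be chosen adaptively, and at the end the learner returns a policy.

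We write $f\lesssim g$ when $f$ is at most an absolute constant times $g$. The supremum norm is $\|\cdot\|$, and $\le_{st}$ is the usual stochastic order. We identify random variables with their laws when convenient.

**2.2. Risk measures.** A risk measure on the bounded random variables over the Lebesgue space $[0,1]$ is *coherent* if it is monotone, translation equivariant, positively homogeneous and subadditive. Suppose it is also law invariant. By Kusuoka's theorem [13, 12], there is a family $\mathcal D$ of nondecreasing concave functions $\chi:[0,1]\to[0,1]$, with $\chi(0)=0$ and $\chi(1)=1$, such that
$$\rho(X)=\sup_{\chi\in\mathcal D}\int_0^1\chi(\Pr\{X>t\})\,dt\qquad\text{for }0\le X\le1.\tag{2.1}$$
Hence $\rho$ is monotone for $\le_{st}$, and $\varphi=\sup_{\chi\in\mathcal D}\chi$. In particular $p\le\varphi(p)\le1$ and $\varphi(p/2)\ge\varphi(p)/2$. From (1.2),
$$\Psi(\alpha)\ge\max\{\alpha,\varphi(\alpha^2)\},\qquad \Psi(\alpha')\le\frac{\alpha'}{\alpha}\Psi(\alpha)\quad\text{for }\alpha\le\alpha'\le1.\tag{2.2}$$

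**Definition 2.1.** For random variables with values in $[0,1]$, write $X'\preceq_{\alpha,\eta}X$ if
$$\sqrt{\Pr\{X'>t+\eta\}}\le\sqrt{\Pr\{X>t\}}+\alpha\qquad\text{for all }t\in\mathbb R.$$
The *inflation* $X^{\alpha,\eta}$ is the $[0,1]$-valued random variable with
$$\Pr\{X^{\alpha,\eta}>t\}=\min\Big\{1,\big(\sqrt{\Pr\{X>t-\eta\}}+\alpha\big)^2\Big\},\qquad0\le t<1.$$

Thus $X'\preceq_{\alpha,\eta}X$ is equivalent to $X'\le_{st}X^{\alpha,\eta}$. When two such relations are composed, their parameters add.

**Lemma 2.2.** *If $\rho$ is law invariant and coherent and $0<\alpha\le1$, then $\rho(X^{\alpha,\eta})\le\rho(X)+\eta+3\Psi(\alpha)$.*

*Proof.* Let $\chi\in\mathcal D$, $p\in[0,1]$ and $p'=\min\{1,(\sqrt p+\alpha)^2\}$. If $p\ge\alpha^2$, then $p'-p\le3\alpha\sqrt p$, and concavity gives
$$\chi(p')-\chi(p)\le3\alpha\chi(p)/\sqrt p\le3\Psi(\alpha).$$
If $p<\alpha^2$, then $p'-p\le3\alpha^2$, and subadditivity of $\chi$ gives $\chi(p')-\chi(p)\le3\chi(\alpha^2)\le3\Psi(\alpha)$. Insert these bounds in (2.1). The shift by $\eta$ adds at most $\eta$ to the integral. ∎

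## 3. State space augmentation with a random clock.

In this section we record the running cost only at random times. Between these times the augmented problem is stationary.

Fix $\alpha,\eta,\delta\in(0,1)$ and put $\lambda=\log\big(8|\mathbb K|H/(\alpha\eta\delta)\big)$. With a large absolute constant $C_0$, define
$$k=\max\Big\{1,\Big\lfloor\frac{\eta^2H}{C_0\lambda^2}\Big\rfloor\Big\},\qquad L=\Big\lceil\frac{H\log(8/\eta)}k\Big\rceil,\qquad T=kL,\qquad N=\Big\lceil\frac{4L}\eta\Big\rceil.$$
Then
$$T\lesssim H\lambda,\qquad L\lesssim\lambda^3\min\{H,\eta^{-2}\},\qquad\log N\lesssim\lambda.\tag{3.1}$$
Let $\mathbb Y=\{0,1/N,\dots,1\}$ and $\omega_l=k(1-\gamma)\gamma^{kl-1}$ for $l\ge1$. Since $\omega_l\le(1-\gamma)\sum_{t=k(l-1)}^{kl-1}\gamma^t$, we have $\sum_l\omega_l\le1$.

An augmented state is $x=(s,y,l)\in\mathbb S\times\mathbb Y\times\{0,\dots,L\}$. We call $l$ its *layer*, and layer $L$ is terminal. After action $a$ is chosen, draw $s'\sim Q(\cdot\mid s,a)$ and toss an independent coin that *ticks* with probability $1/k$. Without a tick the next state is $(s',y,l)$. With a tick it is
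$$\Big(s',\ \min\{1,\ y+\lfloor N\omega_{l+1}c(s,a)\rfloor/N\},\ l+1\Big).$$
Call this kernel $P$. Let $Y_s^\pi$ be the terminal value of $y$ when the process starts at $(s,0,0)$.

A policy of the augmented model is also a policy of the original one: it tosses the coins itself and acts arbitrarily after termination. Conversely, an original policy is an augmented policy that ignores the coins.

**Lemma 3.1.** *For every $\pi$ and $s$, $\Pr\{|C_s^\pi-Y_s^\pi|>\eta\}\le\alpha^2$. Consequently $C_s^\pi\preceq_{\alpha,\eta}Y_s^\pi$ and $Y_s^\pi\preceq_{\alpha,\eta}C_s^\pi$.*

*Proof.* Let $b_t$ indicate a tick at time $t$, let $\tau_l$ be the time of the $l$th tick, and put $c_t=c(s_t,a_t)$. We use Freedman's inequality [9]. A martingale starting at zero, with increments bounded by $B$ and total conditional variance at most $v$, ever leaves $[-z,z]$ with probability at most $2\exp(-z^2/(2v+2Bz))$.

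Apply it to $\sum_{i<t}(1-\gamma)\gamma^ic_i(1-kb_i)$ with $B=v=k/H$ and $z=\eta/4$. Apply it also to $\sum_{i<t}(kb_i-1)$, for $t\le2T$, with $B=k$, $v=2Tk$ and $z=\eta H/32$. If $k=1$, both martingales vanish. Otherwise $k\le\eta^2H/(C_0\lambda^2)$, and the two failure probabilities sum to at most $\alpha^2$ when $C_0$ is large.

Outside these events, $\tau_L<2T$ and $|\tau_l-(kl-1)|\le\eta H/32$ for all $l\le L$. Since $\log(1/\gamma)\le2/H$, the ratio $\gamma^{\tau_l}/\gamma^{kl-1}$ lies in $[e^{-\eta/16},e^{\eta/16}]$. We pass from $C_s^\pi$ to $Y_s^\pi$ in four steps.

1. Discard the costs after $\tau_L$. They total at most $e^{\eta/16}\gamma^T$, and $\gamma^T\le\eta/8$.
2. Replace the remaining sum by $\sum_{l\le L}k(1-\gamma)\gamma^{\tau_l}c_{\tau_l}$, using the first martingale.
3. Replace the weights in this sum by $\omega_l$.
4. Round each of the $L$ terms down to the grid.

Each step changes the value by at most $\eta/4$. ∎

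We now introduce occupation measures. Given a policy and a starting state $x$, let $\mu(x',a)$ be the expected number of uses of $(x',a)$ before termination, and let $\theta$ be the law of the terminal state. We call $(\mu,\theta)$ a *flow from $x$*. Flows always refer to the true kernel $P$. Every $\mu$ has mass at most $k$ on each layer, and so total mass at most $T$.

For a function $W$ of the augmented state, put
$$\nabla W(x,a)=PW(x,a)-W(x),\qquad \operatorname{Var}W=P(W^2)-(PW)^2,\qquad[W]_\mu=\langle\mu,\operatorname{Var}W\rangle^{1/2}.$$
The map $[\cdot]_\mu$ is a seminorm that vanishes on constants. Telescoping gives
$$\langle\mu,\nabla W\rangle=\langle\theta,W\rangle-W(x).\tag{3.2}$$
Apply (3.2) to $W^2$ and use $\nabla(W^2)=\operatorname{Var}W+2W\nabla W+(\nabla W)^2$. This gives
$$[W]_\mu^2\le\langle\theta,W^2\rangle-2\langle\mu,W\nabla W\rangle.\tag{3.3}$$

## 4. Sampled approximations.

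This section builds a solver for many risk-neutral problems on the augmented space at once. We first describe two ways of using samples, and then combine them.

A *family* has at most $e^D$ members. It may depend on earlier samples, but it is fixed before the current batch is drawn, and that batch serves all its members. Each batch is allowed a conditional failure probability $\delta'=\delta/(C_1\lambda^2)$. We will use $O(\lambda^2)$ batches in all, and we choose $C_1$ so that their failure probabilities sum to at most $\delta/2$. Sample sizes are counted per pair in $\mathbb K$.

**4.1. Pooled and layered batches.** We use Bernstein's inequality in the following form. The mean of $m$ independent copies of a variable with absolute value at most $M$ and variance at most $v$ differs from its expectation by more than
$$\sqrt{2v\zeta/m}+2M\zeta/m\tag{4.1}$$
with probability at most $2e^{-\zeta}$. In our empirical kernels only $s'$ is sampled, and the coin is averaged exactly. Therefore $\operatorname{Var}W(x,a)$ bounds the variance of a one-sample estimate of $PW(x,a)$.

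A *pooled batch* estimates $Q$ once and uses this estimate in every layer. We denote the resulting kernel by $\hat P$.

**Lemma 4.1.** *Let $0<\beta\le1$, and consider a family of functions $W$. There is a pooled batch of size $\lesssim T(D+\lambda)/\beta^2$ such that, with probability at least $1-\delta'$, every member and every flow satisfy*
$$\langle\mu,|(\hat P-P)W|\rangle\le\beta[W]_\mu+\beta^2\|W\|.\tag{4.2}$$

*Proof.* A union bound over members and pairs $(x,a)$ gives (4.1) with some $\zeta\lesssim D+\lambda$. Integrate against $\mu$, apply the Cauchy–Schwarz inequality, and take $m=\lceil2T\zeta/\beta^2\rceil$. ∎

A *layered batch* uses an independent estimate of $Q$ in each layer. We denote the resulting kernel by $\tilde P$. In the next lemma, it matters that $L$ and $D$ are added rather than multiplied.

**Lemma 4.2.** *Fix $\epsilon_0\in(0,1)$ and $d>0$. Consider a family of running costs $h(x,a)$ and terminal costs $r(x)$ with $|\min_ah(x,a)|\le d$ and $\|r\|\le d$. For each member, let $U$ solve*
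$$U=\min_a\,(h+\tilde PU),\qquad U=r\text{ on layer }L.$$
*There is a layered batch of total size $O(T(L\lambda+D))$, with a constant depending only on $\epsilon_0$, such that, with probability at least $1-\delta'$, every member and every flow satisfy*
$$\langle\mu,|(\tilde P-P)U|\rangle\le\epsilon_0\big([U]_\mu+\|U\|+d\big).\tag{4.3}$$

*Proof.* Use $m$ samples per layer, and fix a member. Given $U$ on layer $l+1$, the equation on layer $l$ is a contraction with modulus $1-1/k$. So $U$ is unique, its values on layer $l$ depend only on the samples of layers $l,\dots,L-1$, and $\|U\|\le(T+1)d$. Let $\mathcal Z$ be a minimal $\varsigma$-net of $[-(T+1)d,(T+1)d]$, where $\varsigma=\epsilon_0d/(8T)$.

Fix $x=(s,y,l)$ with $l<L$. For real $z$, define $U^{x,z}$ on layer $l+1$ and on the states $(\cdot,y,l)$ as follows. It equals $U$ on layer $l+1$, equals $z$ at $x$, and solves the empirical equation at $(s',y,l)$ for all $s'\ne s$. This function does not depend on the layer-$l$ samples drawn at $s$. It is 1-Lipschitz in $z$, and it agrees with $U$ when $z=U(x)$.

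Let $\zeta_l$ be the least $\zeta\ge0$ such that
$$|(\tilde P-P)U^{x,z}(x,a)|\le\sqrt{2\zeta\operatorname{Var}U^{x,z}(x,a)/m}+2\zeta\|U^{x,z}\|/m$$
for all $x$ in layer $l$, all $a$, and all $z\in\mathcal Z$. Put $\Gamma=2|\mathbb K|(N+1)|\mathcal Z|$. Conditionally on the samples of higher layers, (4.1) gives $\Pr\{\zeta_l>t\}\le\Gamma e^{-t}$. The conditional mean of $e^{\zeta_l/2}$ is therefore at most $2\sqrt\Gamma$, and successive conditioning gives
$$\mathbb E\exp\Big(\tfrac12\sum_l\zeta_l\Big)\le(2\sqrt\Gamma)^L.$$
By Markov's inequality and a union bound, with probability at least $1-\delta'$ every member satisfies
$$\sum_l\zeta_l\le Z:=L\log(4\Gamma)+2D+2\log(1/\delta')=O(L\lambda+D).$$

Choose $z\in\mathcal Z$ within $\varsigma$ of $U(x)$. On layer $l$ we obtain
$$|(\tilde P-P)U|\le2\varsigma+\sqrt{2\zeta_l/m}\,\big(\sqrt{\operatorname{Var}U}+\varsigma\big)+2\zeta_l(\|U\|+\varsigma)/m.$$
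Each layer has $\mu$-mass at most $k$. By the Cauchy–Schwarz inequality, the integral of the right side is at most
$$2T\varsigma+\sqrt{2kZ/m}\,\big([U]_\mu+\varsigma\sqrt T\big)+2kZ(\|U\|+\varsigma)/m.$$
The choice $m=\lceil8kZ/\epsilon_0^2\rceil$ gives (4.3), and $Lm=O(TZ)$. ∎

**4.2. Cost shaping.** A *gap function* is a function $g(x,a)\ge0$ with $\min_ag(x,a)=0$ at every nonterminal $x$. A *greedy* policy for $g$ uses only zeros of $g$, so its flows have $\langle\mu,g\rangle=0$. Solving an MDP with costs $(h,r)$ amounts to finding $W$, equal to $r$ on layer $L$, for which $h+\nabla W$ is a gap function.

**Definition 4.3.** A pair $(h,r)$ is *$d$-regular* if $\|r\|\le d$ and some gap function $g$, called a *witness*, satisfies
$$\langle\mu,|h-g|\rangle\le\tfrac13\langle\mu,g\rangle+d\qquad\text{for all flows.}$$

A $d$-regular pair satisfies
$$\langle\mu,h\rangle\ge-d,\qquad\langle\mu,|h|\rangle\le2\langle\mu,h\rangle+3d.\tag{4.4}$$
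Also $\langle\mu,h\rangle\le d$ when $\mu$ is greedy for the witness. The policy that takes $a$ at $x$ and is greedy afterwards shows that $|h-g|\le g/3+d$ pointwise. Hence $|\min_ah|\le d$, and Lemma 4.2 applies.

One *round* computes $U$ from a layered batch, draws a pooled batch, and sets
$$g'=h+\tilde PU-U,\qquad h'=h+\hat PU-U.$$
Note that $g'$ is a gap function.

**Lemma 4.4.** *The following holds for a small absolute constant $\epsilon_0$. Let $\beta\le\epsilon_0$, let $(h,r)$ be $d$-regular, and suppose that $U$ satisfies (4.2) and (4.3). Then $\|U\|\le3d$, the pair $(h',0)$ is $d/2$-regular with witness $g'$, and every flow satisfies*
$$[U]_\mu+\langle\mu,|h'-g'|\rangle\lesssim\sqrt{d(d+\langle\mu,|h|\rangle)}.\tag{4.5}$$

*Proof.* The implicit constants in this proof do not depend on $\epsilon_0$. Put $f=(\tilde P-P)U$ and $M=\|U\|$. For a flow from $x$, put $F=\langle\mu,|f|\rangle$, $G'=\langle\mu,g'\rangle$ and $\bar h=\langle\mu,|h|\rangle$. Since $\nabla U=g'-h-f$, (3.2) and (3.3) give
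$$U(x)=\langle\theta,r\rangle+\langle\mu,h\rangle+\langle\mu,f\rangle-G',\tag{4.6}$$
$$[U]_\mu^2\le M^2+2M(G'+\bar h+F).\tag{4.7}$$
By (4.4) and (4.6), $\bar h\lesssim M+d+G'+F$. Then (4.7) and (4.3) give $F\lesssim\epsilon_0(M+d+G'+F)$. For small $\epsilon_0$ it follows that $F\le(M+d+G')/8$.

In (4.6), a flow that is greedy for the witness gives $U(x)\le2d+(M+d)/8$. A flow that is greedy for $g'$ gives $U(x)\ge-2d-(M+d)/8$. Hence $M\le3d$.

For an arbitrary flow, (4.4) and (4.6) now show that $d+G'$ and $d+\bar h$ are within constant factors of each other. By (4.7), $[U]_\mu^2\lesssim d(d+\bar h)$. Finally $h'-g'=(\hat P-P)U-f$, so
$$\langle\mu,|h'-g'|\rangle\lesssim\epsilon_0\sqrt{d(d+\bar h)}\lesssim\epsilon_0(d+G').$$
For small $\epsilon_0$ the left side is thus at most $G'/3+d/2$. ∎

We fix this $\epsilon_0$ from now on. The next two results hold for all members of a family, on the event that no batch fails.

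**Lemma 4.5.** *Let $\beta\le\epsilon_0$, and consider a family of $d$-regular pairs $(h,r)$. With $O(\log(2/\beta))$ batches, of total size*
$$\lesssim T\big(L\lambda+(D+\lambda)/\beta^2\big)\log(2/\beta),\tag{4.8}$$
*one can compute for each member a gap function $g^*$ and a function $W$, equal to $r$ on layer $L$, with $\|W\|\le6d$. For every flow, with $G^*=\langle\mu,g^*\rangle$,*
$$[W]_\mu\lesssim\sqrt{d(d+G^*)},\qquad\langle\mu,|h+\nabla W-g^*|\rangle\lesssim\beta\sqrt{d(d+G^*)}.$$

*Proof.* Run $I=\lceil2\log_2(1/\beta)\rceil+1$ rounds. Round $0$ has input $(h_0,r)$ with $h_0=h$, and round $i\ge1$ has input $(h_i,0)$. Round $i$ produces $U_i$ and $h_{i+1}$. By Lemma 4.4 its input is $d_i$-regular, where $d_i=2^{-i}d$. Let $W=\sum_{i<I}U_i$, and let $g^*$ be the gap function of the last round. The terminal condition and the bound on $\|W\|$ are immediate.

Put $e_i=(\hat P-P)U_i$, with the pooled batch of round $i$, and $E=\sum_i\langle\mu,|e_i|\rangle$. Since $h_{i+1}=h_i+\nabla U_i+e_i$, (3.2) gives $|\langle\mu,h_i-h_I\rangle|\le12d+E$. Since $g^*$ is a witness for $h_I$, we have $\langle\mu,h_I\rangle\le\frac43G^*+d$. By (4.4), $\langle\mu,|h_i|\rangle\lesssim d+G^*+E$, and so (4.5) gives
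$$[U_i]_\mu\lesssim\sqrt{d_i(d+G^*+E)}.$$
Summing (4.2) over $i$ yields $E\lesssim\beta\sqrt{d(d+G^*+E)}$, and hence $E\lesssim\beta\sqrt{d(d+G^*)}$. The bound on $[W]_\mu$ follows by summation.

Finally, $h+\nabla W-g^*=(h_I-g^*)-\sum_ie_i$. The first term is controlled by (4.5) for the last round, because $d_{I-1}\le\beta^2d$. ∎

The leading error in Lemma 4.5 is proportional to the range $d$. A second pass makes it proportional to $[W]_\mu$ instead.

**Proposition 4.6.** *Let $\beta\le\epsilon_0$. Consider a family of pairs $(g,r)$, where $g$ is a gap function and $-d\le r\le0$. With $O(\log(2/\beta))$ batches of total size (4.8), one can compute for each member a gap function $g^*$ and a function $W$, equal to $r$ on layer $L$, with $\|W\|\lesssim d$ and $\max W\lesssim\beta d$. For every flow,*
$$\langle\mu,|g+\nabla W-g^*|\rangle\lesssim\beta[W]_\mu+\beta\sqrt{\beta d\,\langle\mu,g^*\rangle}+\beta^2d.\tag{4.9}$$

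*Proof.* The pair $(g,r)$ is $d$-regular. Lemma 4.5 gives $W'$ and $g'$, and we write $G'=\langle\mu,g'\rangle$. Apply (3.2) to a flow from $x$ that is greedy for $g$. Since $r\le0$,
$$W'(x)\le-G'+O\big(\beta\sqrt{d(d+G')}\big)\lesssim\beta d.$$

Draw a new pooled batch for the functions $W'$. Put $e=(\hat P-P)W'$ and $h=g+\hat PW'-W'$. By Lemmas 4.1 and 4.5,
$$\langle\mu,|h-g'|\rangle\le O\big(\beta\sqrt{d(d+G')}\big)\le G'/3+d',$$
where $d'$ is an absolute constant times $\beta d$. So $(h,0)$ is $d'$-regular. Apply Lemma 4.5 to it, obtaining $W''$ and $g^*$, and set $W=W'+W''$. The two bounds on $W$ follow from $\|W''\|\le6d'$.

With $G^*=\langle\mu,g^*\rangle$, we have
$$g+\nabla W-g^*=(h+\nabla W''-g^*)-e.$$
The absolute value of the first term has integral $\lesssim\beta\sqrt{d'(d'+G^*)}$. That of the second has integral $\lesssim\beta[W]_\mu+\beta[W'']_\mu+\beta^2d$, and $[W'']_\mu\lesssim\sqrt{d'(d'+G^*)}$. Together these give (4.9). ∎

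## 5. Learning the tails of the achievable laws.

We first solve all expected utility problems from one data set, with an error that adapts to the second moment of the utility. Then we pass from utilities to laws.

**5.1. Expected utility.** We regard a function on $\mathbb Y$ as a function on layer $L$.

**Theorem 5.1.** *After*
$$n_0\lesssim H\lambda^7\big(\alpha^{-2}+\min\{H,\eta^{-2}\}\big)\tag{5.1}$$
*queries per pair, one can assign to every nondecreasing $v:\mathbb Y\to[0,1/2]$ a policy $\pi_v$ and numbers $B_v(s)$ with the following property. With probability at least $1-\delta/2$, for all $v$ and $s$,*
$$\mathbb E\,v(Y_s^{\pi_v})\le B_v(s)\le\inf_\pi\mathbb E\big[v(Y_s^\pi)+8v(Y_s^\pi)^2\big]+\alpha^2.\tag{5.2}$$

*Proof. Step 1: rounding.* Let $\sigma=2^{-J}$ be comparable to a small absolute constant times $\alpha$. For $0\le j\le J$, define a nondecreasing map $R_j$ on $[0,1]$ as follows.

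- If $z\le\sigma^2$, then $R_j(z)=\sigma^2$.
- If $2^{-i-1}<z\le2^{-i}$ with $0\le i<2J$, then $R_j(z)$ is $z$ rounded up to a multiple of $2^{-i-1-\min\{i,j\}}$.

The grids are nested, so $R_{j-1}\circ R_j=R_{j-1}$.

Put $u=v+v^2$, $u_j=R_j\circ u$ and $u_{-1}=1$. On the $i$th dyadic interval the rounding stops changing once $j\ge i$. Hence
$$0\le u_{j-1}-u_j\le4^{-j},\qquad0\le u_j-u_J\le2^{-j}u,\qquad0\le u_J-u\le2u^2+\sigma^2.\tag{5.3}$$
The function $u_j$ determines $u_0,\dots,u_{j-1}$. It is nondecreasing and takes values in a fixed set of at most $2J2^j+1$ numbers. So it has at most $(N+2)^{2J2^j+1}=e^{D_j}$ possible forms, where $D_j\lesssim2^j\lambda^2$.

*Step 2: the procedure.* Put $g^{-1}=0$, $d_j=4^{-j}$ and $\beta_j=\epsilon_0\sigma2^{j/2}\le\epsilon_0$. For $j=0,\dots,J$, apply Proposition 4.6 with fresh batches and parameters $d_j,\beta_j$ to the pairs
$$(g^{j-1},\ u_j-u_{j-1}).$$
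Call the output $W^j,g^j$. By induction the input depends on $v$ only through $u_j$, so the family has at most $e^{D_j}$ members.

There are $O(\lambda^2)$ batches. Since $(D_j+\lambda)/\beta_j^2\lesssim\lambda^2/\alpha^2$, (4.8) and (3.1) give (5.1). From now on we assume that no batch fails.

Let $V=1+\sum_jW^j$, and let $\pi_v$ be greedy for $g^J$. Put $\xi^j=g^{j-1}+\nabla W^j-g^j$. Then $V=u_J$ on layer $L$, and
$$\nabla V=g^J+\sum_j\xi^j.\tag{5.4}$$

*Step 3: variances of the corrections.* Fix any flow from any state $x$, and put
$$G=\langle\mu,g^J\rangle,\qquad\Xi=\sum_j\langle\mu,|\xi^j|\rangle,\qquad R=\langle\theta,u^2\rangle+\sigma^2+G+\Xi.$$
Let $\bar w_i=\max\{0,\max W^i\}\lesssim\sigma2^{-3i/2}$, and define
$$X^j=\sum_{i>j}(\bar w_i-W^i).$$
Then $0\le X^j\lesssim4^{-j}$. On layer $L$, (5.3) gives $X^j\lesssim2^{-j}(u+\sigma)$. Moreover,
$$\nabla X^j=g^j-g^J-\sum_{i>j}\xi^i.$$
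Both $X^j$ and $g^j$ are nonnegative, so the term containing $g^j$ can be dropped from (3.3). This is where upward rounding is used. From (3.3) and (3.2) respectively,
$$[X^j]_\mu^2\lesssim4^{-j}R,\qquad\langle\mu,g^j\rangle\le\langle\theta,X^j\rangle+G+\Xi\lesssim\sqrt R+R.$$
Also $[V]_\mu^2\lesssim R$, by (3.3), (5.3), (5.4) and $\|V\|\lesssim1$. Up to additive constants, $W^0=V+X^0$ and $W^j=X^j-X^{j-1}$ for $j\ge1$. Thus $[W^j]_\mu\lesssim2^{-j}\sqrt R$ for all $j$.

*Step 4: summing the errors.* Since $\sigma\le\min\{1,\sqrt R\}$, we have $\sigma\langle\mu,g^j\rangle\lesssim R$. The three terms of (4.9) therefore give
$$\langle\mu,|\xi^j|\rangle\lesssim\sigma2^{-j/2}\sqrt R+\sigma2^{-j/4}\sqrt R+\sigma^22^{-j}.$$
Summing over $j$ gives $\Xi\lesssim\sigma\sqrt R$. Hence $\Xi\le R/5+O(\sigma^2)$, which rearranges to
$$\Xi\le\tfrac14\big(\langle\theta,u^2\rangle+G\big)+O(\sigma^2).$$

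By (3.2) and (5.4), $|\langle\theta,u_J\rangle-V(x)-G|\le\Xi$. Together with (5.3), this gives an absolute constant $C_2$ such that
$$V(x)\le\langle\theta,u+3u^2\rangle+C_2\sigma^2\quad\text{for every flow from }x,$$
$$V(x)\ge\langle\theta,u-u^2/4\rangle-C_2\sigma^2\quad\text{for the flow of }\pi_v\text{ from }x.$$
Since $u^2\le\frac94v^2$, we have $u-u^2/4\ge v$ and $u+3u^2\le v+8v^2$. Take $B_v(s)=V(s,0,0)+C_2\sigma^2$, with $\sigma$ chosen so that $2C_2\sigma^2\le\alpha^2$. ∎

**5.2. From utilities to laws.** In this subsection we assume (5.2) and fix $s$. Vectors are indexed by the $N$ points $y\in\mathbb Y\setminus\{1\}$. For $w\ge0$, put $v_w(y')=\sum_yw_yI\{y'>y\}$.

Call a vector $q$ *certified* if $q_y\ge\alpha^2$ for all $y$, and
$$B_{v_w}(s)\le\sum_yw_yq_y\qquad\text{for all }w\ge0\text{ with }\sum_yw_y\sqrt{q_y}=\alpha/2.\tag{5.5}$$
Such a $w$ has $\sum_yw_y\le1/2$, so $B_{v_w}$ is defined. Whether $q$ is certified is determined by the data.

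**Lemma 5.2.** *For any policy $\pi$, put $p_y=\Pr\{Y_s^\pi>y\}$. Then the vector $q_y=(\sqrt{p_y}+6\alpha)^2$ is certified.*

*Proof.* Let $w$ be as in (5.5). By Minkowski's inequality, $\big(\mathbb E\,v_w(Y_s^\pi)^2\big)^{1/2}\le\sum_yw_y\sqrt{p_y}\le\alpha/2$. So (5.2) gives $B_{v_w}(s)\le\sum_yw_yp_y+3\alpha^2$. On the other hand $q_y-p_y\ge6\alpha\sqrt{q_y}$, and hence $\sum_yw_y(q_y-p_y)\ge3\alpha^2$. ∎

**Lemma 5.3.** *Given a certified $q$, one can use $O(H\lambda^2/\alpha^2)$ further queries in total to find a policy $\hat\pi$ such that, with probability at least $1-\delta/(2|\mathbb S|)$,*
$$\sqrt{\Pr\{Y_s^{\hat\pi}>y\}}\le\sqrt{q_y}+\alpha\qquad\text{for all }y.$$

*Proof.* Put $\zeta=\log(6N|\mathbb S|/\delta)$, $m=\lceil4\zeta/\alpha^2\rceil$, $t_y=\alpha/\sqrt{q_y}$ and $\Phi_{0,y}=1$. For $i=1,\dots,m$, do the following.

1. Choose $w_y$ proportional to $t_y\Phi_{i-1,y}/(1+t_yq_y)$, scaled as in (5.5).
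2. Simulate one trajectory of $\pi_i=\pi_{v_w}$ from $(s,0,0)$. Let $Z_{i,y}$ indicate that its terminal cost exceeds $y$.
3. Set $\Phi_{i,y}=\Phi_{i-1,y}(1+t_yZ_{i,y})/(1+t_yq_y)$.

Let $p_{i,y}$ be the mean of $Z_{i,y}$ given the past. By (5.2) and (5.5), $\sum_yw_y(p_{i,y}-q_y)\le0$. This says that $\sum_y\Phi_{i,y}$ is a supermartingale. Except with probability $Ne^{-\zeta}$, its final value is at most $e^\zeta$, and then
$$\sum_i\log(1+t_yZ_{i,y})\le mt_yq_y+\zeta\qquad\text{for all }y.$$

The conditional mean of $(1+t_yZ_{i,y})^{-1}$ is at most $\exp(-t_yp_{i,y}/(1+t_y))$. Markov's inequality and a union bound therefore give, except with probability $Ne^{-\zeta}$,
$$\frac{t_y}{1+t_y}\sum_ip_{i,y}\le\sum_i\log(1+t_yZ_{i,y})+\zeta\qquad\text{for all }y.$$
Combining the two displays,
$$\frac1m\sum_ip_{i,y}\le(1+t_y)\Big(q_y+\frac{\alpha^2}{t_y}\Big)=(\sqrt{q_y}+\alpha)^2.$$
Let $\hat\pi$ choose one of $\pi_1,\dots,\pi_m$ uniformly at time $0$ and follow it.

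The simulations need $mL$ ticks. We stop after $2mT$ queries. By the Chernoff bound, this interrupts them with probability at most $e^{-mL/4}\le e^{-\zeta}$. The total failure probability is at most $3Ne^{-\zeta}=\delta/(2|\mathbb S|)$. ∎

The next theorem provides a learned substitute for the feasible set of the convex analytic approach.

**Theorem 5.4.** *Let $\gamma\in[1/2,1)$ and $\alpha,\eta,\delta\in(0,1)$. With a number of queries per pair bounded as in (5.1), one can construct sets $\hat\Theta(s)$ of laws on $[0,1]$ for which the following hold with probability at least $1-\delta/2$.*

*(i) For every $s$ and every policy $\pi$, the law of $(C_s^\pi)^{\alpha,\eta}$ belongs to $\hat\Theta(s)$.*

*(ii) Given $s$ and any $X$ with law in $\hat\Theta(s)$, a further $O(H\lambda^2/\alpha^2)$ queries in total produce a policy $\hat\pi$ with $C_s^{\hat\pi}\le_{st}X$, with conditional probability at least $1-\delta/(2|\mathbb S|)$.*

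*Proof.* Call a random variable $Y$ on $\mathbb Y$ certified if the vector $\big(\sqrt{\Pr\{Y>y\}}+6\alpha\big)^2$ is certified. Let $\hat\Theta(s)$ consist of the laws of those $X$ that satisfy $Y^{8\alpha,\eta}\le_{st}X$ for some certified $Y$.

For such $X$ and $Y$, Lemma 5.3 gives a policy with $Y_s^{\hat\pi}\preceq_{7\alpha,0}Y$. By Lemma 3.1, $C_s^{\hat\pi}\preceq_{8\alpha,\eta}Y$. This proves (ii).

Every $Y_s^\pi$ is certified by Lemma 5.2. Lemma 3.1 and composition give $(Y_s^\pi)^{8\alpha,\eta}\le_{st}(C_s^\pi)^{9\alpha,2\eta}$. This proves (i) with parameters $(9\alpha,2\eta)$. Now run the whole construction with $\alpha/9$ and $\eta/2$. ∎

## 6. Optimization of coherent risk measures.

We now determine the minimax error of Problem (1.1), and then evaluate it in examples.

**6.1. The minimax rate.** Fix $\rho$, $\gamma$, an integer $K$ and a budget $n$. Let $\mathcal E_\rho(K,\gamma,n)$ be the infimum of the $\epsilon$ for which there is a learner with the following property. On every MDP with discount factor $\gamma$ and $|\mathbb K|\le K$, it makes at most $nK$ queries and returns, with probability at least $2/3$, a policy with
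$$\rho(C_s^{\hat\pi})\le\inf_\pi\rho(C_s^\pi)+\epsilon\qquad\text{for all }s\in\mathbb S.$$

**Theorem 6.1.** *Let $\rho$ be any law-invariant coherent risk measure. Let $K\ge6$, $\gamma\in[1/2,1)$, $n\ge H$ and $\Lambda=\log(nK)$. Then, with absolute constants,*
$$\Psi\big(\sqrt{H/n}\big)\ \lesssim\ \mathcal E_\rho(K,\gamma,n)\ \lesssim\ \Psi\big(\min\{1,\Lambda^4\sqrt{H/n}\}\big)\ \le\ \Lambda^4\,\Psi\big(\sqrt{H/n}\big).$$

*Proof.* The last inequality follows from (2.2).

*Upper bound.* Take $\delta=1/3$ and $\alpha=\eta=C_3\Lambda^4\sqrt{H/n}$, with a large absolute constant $C_3$. If $\alpha\ge1$, the claim follows from (2.2), because excess risks are at most $1$. Otherwise apply Theorem 5.4. Here $\lambda\le\log(24nK)\lesssim\Lambda$. Constructing the sets and using part (ii) once for each state takes $O(KH\Lambda^7/\alpha^2)$ queries, which is at most $nK$ for large $C_3$.

For each $s$, choose a law in $\hat\Theta(s)$ whose risk is within $\alpha$ of the infimum over $\hat\Theta(s)$, and apply (ii) to it. With probability at least $2/3$, part (i), Lemma 2.2 and (2.2) give, for all $s$ and $\pi$,
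$$\rho(C_s^{\hat\pi})\le\rho\big((C_s^\pi)^{\alpha,\alpha}\big)+\alpha\le\rho(C_s^\pi)+5\Psi(\alpha).$$
By (2.2), $\Psi(\alpha)\le C_3\Psi(\Lambda^4\sqrt{H/n})$.

*Lower bound.* We adapt the waiting-state construction of [2]. There are two absorbing states, a bad one with cost $1$ and a good one with cost $0$. All other costs are $0$. There are also $m=\lfloor(K-2)/4\rfloor\ge K/9$ gadgets.

Gadget $i$ has a decision state with two actions $b\in\{0,1\}$. Action $b$ leads to a waiting state $(i,b)$, which has one action. From there the process stays put with probability $\gamma$, moves to the bad state with probability $(1-\gamma)p_{i,b}$, and otherwise moves to the good state. In all there are $4m+2\le K$ pairs.

Start at decision state $i$. The cost is $\gamma^{1+\tau}\mathrm{Bernoulli}(p)$, where $\tau$ is an independent geometric variable with mean $H$, and $p$ is the average of $p_{i,0}$ and $p_{i,1}$ under the policy's first action. Let $f(p)$ be the risk of this cost. Then $f$ is nondecreasing and $f(0)=0$. We have $\Pr\{\tau\le2H\}\ge1/2$ and $\gamma^{1+2H}\ge1/32$, so
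$$f(p)\ge\varphi(p/2)/32\ge\varphi(p)/64.$$

Put $\sigma=\sqrt{H/n}/100$. For $p\ge1/4$ we have $\varphi(p)/\sqrt p\le2$, while this ratio is at least $1/2$ at $p=1/4$. Hence some $p_0\in[\sigma^2,1/4]$ satisfies $\sigma\varphi(p_0)/\sqrt{p_0}\ge\Psi(\sigma)/8$.

Consider the increments of $z\mapsto f(z^2)$ along $0,\sigma,2\sigma,\dots$. The first $\lceil\sqrt{p_0}/\sigma\rceil\le2\sqrt{p_0}/\sigma$ of them sum to at least $f(p_0)$. So some $z\in[0,1/2]$ satisfies
$$f((z+\sigma)^2)-f(z^2)\ge\frac{\sigma f(p_0)}{2\sqrt{p_0}}\ge\frac{\Psi(\sigma)}{1024}\gtrsim\Psi\big(\sqrt{H/n}\big).\tag{6.1}$$
Set $p=z^2$ and $p'=(z+2\sigma)^2<1/2$. Then $(p+p')/2\ge(z+\sigma)^2$.

In the reference model, let all parameters equal $p$. Fix a learner. Some gadget $i$ receives at most $9n$ queries in expectation. For some $b$, the following event has probability at least $1/2$: the returned policy, started at decision state $i$, chooses $b$ with probability at least $1/2$.

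Now change $p_{i,b}$ to $p'$. The Kullback–Leibler divergence of the old transition row relative to the new one is at most
$$\frac1H\cdot\frac{(p'-p)^2}{p'(1-p')}\le\frac{32\sigma^2}H.$$
By the chain rule, the divergence between the two laws of the learner's transcript is at most $9n\cdot32\sigma^2/H=0.0288$. By Pinsker's inequality, the event has probability at least $0.38$ in the changed model. On that event the excess risk at state $i$ is at least $f((p+p')/2)-f(p)$, which is bounded below by (6.1). ∎

**6.2. Examples.** The table evaluates (1.2) up to absolute constants. By positive homogeneity, errors for the unnormalized cost are $H$ times larger.

| Risk measure | $\varphi(p)$ | Minimax error, up to logarithms |
|---|---|---|
| Expectation | $p$ | $\sqrt{H/n}$ |
| CVaR with tail mass $\tau$ | $\min\{1,p/\tau\}$ | $\min\{1,\sqrt{H/(\tau n)}\}$ |
| Mean plus upper semideviation of order $r\ge1$ | $p+p^{1/r}(1-p)$ | $(H/n)^{\min\{1/2,\,1/r\}}$ |
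| Power distortion with exponent $0<\nu\le1$ | $p^\nu$ | $(H/n)^{\min\{1/2,\,\nu\}}$ |
| Essential supremum | $I\{p>0\}$ | $1$ |

**Remark 6.2.** The sets $\hat\Theta(s)$ do not depend on $\rho$, so the risk measure may be chosen after they are built. Each new risk measure and initial state costs only the queries in Theorem 5.4(ii). Their number depends on $|\mathbb K|$ only through logarithms.

## 7. Risk constrained optimization.

Theorem 5.4 does not use coherence, so it also applies to constrained problems. Fix $s$. Let $\rho$ and $\vartheta_i$, for $i$ in an arbitrary index set $\mathcal I$, be real functionals of laws on $[0,1]$ that are nondecreasing for $\le_{st}$. Consider
$$\inf_\pi\{\rho(C_s^\pi):\ \vartheta_i(C_s^\pi)\le\kappa_i\text{ for all }i\in\mathcal I\}.\tag{7.1}$$

**Corollary 7.1.** *Let $\Pi'$ be the set of policies whose inflated cost $(C_s^\pi)^{\alpha,\eta}$ satisfies the constraints, and suppose that $\Pi'\ne\emptyset$. With the queries of Theorem 5.4, one obtains with probability at least $1-\delta$ a policy $\hat\pi$ that is exactly feasible for (7.1) and satisfies*
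$$\rho(C_s^{\hat\pi})\le\inf_{\pi\in\Pi'}\rho\big((C_s^\pi)^{\alpha,\eta}\big)+\alpha.$$

*Proof.* Minimize $\rho$ to within $\alpha$ over the laws in $\hat\Theta(s)$ that satisfy the constraints. By (i), these include the inflated costs of all policies in $\Pi'$. Now apply (ii) and monotonicity. ∎

**Remark 7.2 (Chance constraints).** Minimize the expected cost subject to $\Pr\{C_s^\pi>t_i\}\le\delta_i$, where $t_i\in[0,1)$ and $0<\delta_0\le\delta_i\le1$. For a relative margin $\epsilon\in(0,1)$, take $\alpha=\epsilon\sqrt{\delta_0}/2$. Then $\Pi'$ contains every policy with $\Pr\{C_s^\pi>t_i-\eta\}\le(1-\epsilon)\delta_i$ for all $i$.

If such a policy exists, the output is feasible, and its expected cost exceeds that of any such policy by at most $\eta+4\alpha$. The number of queries per pair is
$$\tilde O\Big(\frac H{\epsilon^2\delta_0}+H\min\{H,\eta^{-2}\}\Big),$$
whatever the number of constraints or of successor states.

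**Remark 7.3 (Stochastic dominance).** Dominance by a benchmark $X_0$ in the increasing convex order is the system $\mathbb E(C_s^\pi-t)_+\le\mathbb E(X_0-t)_+$, for $t\in\mathbb R$. Inflation raises each left side by at most $\eta+3\alpha$. Suppose the system is feasible, and apply Corollary 7.1 to the expected cost with the right sides raised by this amount. The output violates each constraint by at most $\eta+3\alpha$. Its expected cost exceeds the constrained optimum by at most $\eta+4\alpha$.

## 8. Conclusion.

For finite discounted MDPs with a simulator, we have determined the minimax error of every law-invariant coherent risk measure of the total cost, up to logarithms and at all nontrivial sample sizes. The answer depends on the risk measure only through its values on Bernoulli losses. The upper bound follows from a tail-sensitive approximation of the set of achievable laws, which also handles monotone constraints.

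Our results count queries. We do not claim that $\rho$ can be minimized efficiently over $\hat\Theta(s)$, and we have not optimized the logarithmic factors. We also do not treat learning without a simulator, constraints on several cost functions, or lower bounds for risk measures that are not coherent.
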